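# INFORMATION CRITERIA FOR TIME SERIES GRAPHS: A SHARP THRESHOLD FOR CONSISTENT SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when information criteria for graphical vector autoregressions identify the conditional independence graph of a Gaussian process of infinite order. The answer depends on the memory of the process and not on the penalty. If the squared covariances beyond lag $N$ sum to $o(1/N)$, then AIC, BIC and all related criteria are consistent for the graph. At the rate $1/N$ all of them can select a false edge with probability tending to one, and so can every asymptotically efficient procedure. AIC is efficient whenever the spectrum is bounded above and below. We also give a two-step rule that is consistent beyond the threshold, and show that no rule is consistent for all summable covariances.

*Mathematics Subject Classification.* Primary 62M10; Secondary 62M15, 62H22.

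*Key words and phrases.* Conditional independence graph, inverse covariance, Whittle likelihood, selection consistency, asymptotic efficiency.

## 1. INTRODUCTION

The conditional independence graph of a multivariate time series joins two components unless they are independent given all the others (Brillinger 1996, Dahlhaus 2000). Eichler (preprint) turned the search for this graph into a model selection problem. He parametrized the autoregressions of order $p$ that respect a graph $G$ by their inverse covariances and fitted them by Whittle's method. For processes of infinite order, he showed that an AIC-type choice of $(p,G)$ is asymptotically efficient for Kullback–Leibler loss. His analysis implies that no true edge is missed, but leaves open whether false edges are selected. This matters because in applications, where BIC is also used (Eichler 2006, Songsiri et al. 2010), the selected edges are what is interpreted.

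Finite-dimensional theory suggests that AIC adds false edges and BIC does not. We show that the deciding condition is instead
$$N\sum_{|u|>N}|R(u)|^2\longrightarrow0, \tag{1.1}$$
where $R$ is the covariance function. We consider Gaussian processes of fixed dimension and infinite order whose spectrum is bounded above and below.

- Under (1.1), every information criterion, including AIC, selects the true graph with probability tending to one (Theorem 5.1). This covers all absolutely regular processes.
- The threshold is sharp. There is a process with a piecewise constant spectrum, for which the left side of (1.1) stays below any prescribed positive constant, such that every criterion, including BIC, selects a false edge. So does every efficient procedure (Theorem 6.1).
- AIC is efficient on both sides of the threshold, without any smoothness of the spectrum and for orders up to $o(T/\log T)$ (Corollary 4.4).

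Eichler assumes $\sum_u|u|^\beta|R(u)|<\infty$ with $\beta>1$. Our results settle this whole scale.

| Exponent | Selection of the graph |
|---|---|
| $\beta\ge1/2$ | Every criterion is consistent, and AIC is also efficient (Theorem 5.1). |
| $0<\beta<1/2$ | Every criterion fails for some process (Theorem 6.3), but a two-step rule is consistent and efficient (Theorem 7.1). |
| $\beta=0$, finite orders included | No estimator is consistent for all processes (Theorem 6.4). |

The mechanism is as follows. A model of order $p$ cannot see a common input that acts at delays beyond $p$, and it accounts for the resulting correlation by a false edge. This effect is quadratic in the omitted coefficients. It stays below the sampling noise when the Kullback–Leibler error is $o(T^{-1/2})$, which is what (1.1) guarantees. The situation resembles the $T^{-1/4}$ rate condition of semiparametric estimation (Newey 1994). The difficulty is that a false edge costs only an amount of order $p/T$, which may be negligible compared with the approximation error. An efficiency theorem therefore cannot decide the question.

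The closest earlier work on consistency is that of Matsuda et al. (2006), who select spectral structures, including graphs, by cross-validating kernel estimates of a smooth spectrum. Penalized nonparametric estimators were studied by Jung et al. (2015), among others. It is known from regression that AIC can be consistent when the dimensions of the correct models are far apart (Shao 1997), whereas here no candidate model is correct. The notion of efficiency, and the device of summing fourth moments over models, are due to Shibata (1980); see also Taniguchi (1980). Ing and Wei (2005) and Jirak and Köstenberger (2024) treat univariate prediction without Gaussianity, under summability conditions and for orders $o(\sqrt T)$. The conflict between consistency and optimal risk in Yang (2005) concerns minimax risk, while ours occurs at one fixed process.

Section 2 introduces the criteria. Section 3 gives a deterministic perturbation theorem for the Whittle estimate, and Section 4 deduces uniform expansions from it. Section 5 proves consistency, Section 6 contains the negative results, and Section 7 treats the two-step rule. The lemmas are proved in Appendix B.

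## 2. GRAPHICAL AUTOREGRESSIONS AND INFORMATION CRITERIA

We write $\int$ for $(2\pi)^{-1}\int_{-\pi}^{\pi}d\lambda$ and normalize convolutions in the same way. For a matrix function $v$, let $v[u]=\int v(\lambda)e^{iu\lambda}$. Its Fourier sum over $|u|\le p$ is $S_pv$, and its Fejér mean of degree $p$ is $\sigma_pv$. The Frobenius norm is $|\cdot|$, and $\|v\|_1$, $\|v\|$, $\|v\|_\infty$ are the $L^1$, $L^2$, $L^\infty$ norms of $|v|$. Let $\mathcal H$ be the real Hilbert space of square integrable Hermitian $d\times d$ functions with $v(-\lambda)=\overline{v(\lambda)}$, with inner product $\langle v,v'\rangle=\int\operatorname{tr}(vv')$.

Let $X$ be a centred stationary Gaussian process in $\mathbb R^d$ with $R(u)=\mathbb EX(t+u)X(t)'$. Its spectral matrix $f$ is normalized by $f[u]=R(u)$ and satisfies
$$c_0^{-1}\mathbf 1\le f(\lambda)\le c_0\mathbf 1. \tag{2.1}$$
Put $g=f^{-1}$. The edge $a-b$ is absent from the conditional independence graph $G_0$ if and only if $g_{ab}=0$ almost everywhere (Dahlhaus 2000). The matrices $g[u]$ are the inverse covariances, and we set
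$$b(N)=\sum_{|u|>N}|g[u]|^2 .$$

For a model $m=(p,G)$, let $M(m)\subset\mathcal H$ consist of the trigonometric polynomials of degree at most $p$ whose entries vanish at the missing edges of $G$. Let $\pi_m$ be the orthogonal projection onto $M(m)$. If $G$ has edge set $E$, the dimension of $M(m)$ is
$$k(m)=d(p+1)+|E|(2p+1).$$
The set $\Theta(m)$ of everywhere positive definite elements of $M(m)$ is the set of inverse spectral matrices of Eichler's model VAR$(p,G)$.

Fix a taper $h:[0,1]\to[0,1]$ of bounded variation that is not almost everywhere zero, and let $c_h=\int_0^1h^4dx/(\int_0^1h^2dx)^2$. Put $h_t=h(t/T)$ for $1\le t\le T$ and $h_t=0$ otherwise, and let $H_j=\sum_th_t^j$. The periodogram is $I=yy^*/H_2$, where $y(\lambda)=\sum_th_tX(t)e^{-it\lambda}$. With $\varphi(x)=x-1-\log x$, define
$$W_F(\gamma)=\tfrac12\int\big(\operatorname{tr}(F\gamma)-\log\det\gamma\big),\qquad K_w(\gamma)=\tfrac12\int\operatorname{tr}\varphi(w^{1/2}\gamma w^{1/2}).$$
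The Whittle estimate $\hat\gamma_m$ minimizes $W_I$ over $\Theta(m)$, and $K=K_f$ is the Kullback–Leibler information rate. The selected model $\hat m=(\hat p,\hat G)$ minimizes
$$C_T(m)=W_I(\hat\gamma_m)+\alpha_T\,c_hk(m)/T$$
over $1\le p\le P_T$ and all graphs. The choice $\alpha_T=1$ gives Eichler's AIC, and $\alpha_Tc_h=\frac12\log T$ gives BIC.

**Assumption 2.1.**

(i) $X$ satisfies (2.1) and is not an autoregression of finite order.

(ii) $P_T\to\infty$ and $P_T\log T/T\to0$.

(iii) $\liminf\alpha_T>1/2$ and $\varepsilon_T:=\alpha_T/T\to0$.

By an *information criterion* we mean any $C_T$ that satisfies (ii) and (iii).

**Definition 2.2.** A selection $\tilde m=(\tilde p,\tilde G)$ with $\tilde p\le P_T$ is *consistent* if $\mathbb P(\tilde G=G_0)\to1$. It is *efficient* if $K(\hat\gamma_{\tilde m})/\min_mK(\hat\gamma_m)\to1$ in probability.

The positive constants $c,C$ may change from line to line. They never depend on $T$, on the model, or on the auxiliary number $\delta$ used below.

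## 3. MODEL FITTING

Under (2.1) alone, the fitted spectra need not be uniformly close to $f$. We therefore use an exact identity in place of a Taylor expansion. Constants in this section depend only on $c_0$ and $d$.

Put $c_1=2c_0$ and call $w\in\mathcal H$ *regular* if $c_1^{-1}\mathbf 1\le w\le c_1\mathbf 1$. For regular $w$, the inner product $\langle v,v'\rangle_w=\langle wvw,v'\rangle$ gives a norm $\|\cdot\|_w$ equivalent to $\|\cdot\|$. Let $\gamma\in\mathcal H$ be a positive definite trigonometric polynomial and let $Y\in\mathcal H$ be bounded. Then
$$Q_{w,Y}(\gamma):=W_{w+Y}(\gamma)-W_{w+Y}(w^{-1})=K_w(\gamma)+\tfrac12\langle Y,\gamma-w^{-1}\rangle .$$
Since $|x-1|\le C(\varphi(x)^{1/2}+\varphi(x))$ for $x>0$, we have
$$|\langle Y,\gamma-w^{-1}\rangle|\le C\|Y\|K_w(\gamma)^{1/2}+C\|Y\|_\infty K_w(\gamma). \tag{3.1}$$
For a sufficiently small constant $\eta_0>0$, this gives
$$Q_{w,Y}(\gamma)\ge\tfrac12K_w(\gamma)-C\|Y\|^2\qquad\text{if }\|Y\|_\infty\le\eta_0, \tag{3.2}$$
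$$\|r\|^2\le C(1+\|r\|_\infty)K_w(\gamma)\qquad\text{if }\langle r,w^{-1}-\gamma\rangle=\|r\|^2 . \tag{3.3}$$
Moreover, $\varphi(x)\le C(x-1)^2$ for $x\ge c_1^{-2}$, so
$$K_w(\gamma)\le C\|\gamma-w^{-1}\|^2\qquad\text{if $\gamma$ is regular}. \tag{3.4}$$

The next lemma shows that, for solutions of the likelihood equations, the Kullback–Leibler information controls its symmetrized version.

**Lemma 3.1.** *Let $w$ be regular and let $\gamma$ have degree at most $p$. Suppose that $S_p\operatorname{tr}\gamma^{-1}=S_p\operatorname{tr}F$ for some $F$ with $0\le F\le2c_1\mathbf 1$. Then $A=w^{1/2}\gamma w^{1/2}$ satisfies*
$$\int\operatorname{tr}(A+A^{-1}-2\cdot\mathbf 1)\le CK_w(\gamma).$$

**Theorem 3.2.** *There is $\eta_1>0$ with the following property. Let $w$ be regular, $U\in M(m)$, $B\in\mathcal H$, $\kappa=\inf_{\Theta(m)}K_w$ and $\Lambda\ge\kappa+\|U\|^2$. Suppose that*
$$\|U\|_\infty+\|B\|_\infty\le\eta\le\eta_1,\qquad\|B\|^2\le\eta^2\Lambda,$$
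*and put $Y=wUw+B$. Then $Q_{w,Y}$ has a unique minimizer $\hat\gamma$ in $\Theta(m)$, and*
$$\big|K_w(\hat\gamma)-\kappa-\tfrac14\|U\|_w^2\big|+\big|Q_{w,Y}(\hat\gamma)-\kappa+\tfrac14\|U\|_w^2\big|\le C\eta\Lambda .$$

*Proof.* For $0\le t\le1$ put $F_t=w+tY$. If $\eta_1$ is small, then $(2c_1)^{-1}\mathbf 1\le F_t\le2c_1\mathbf 1$ and $\|Y\|_\infty\le\eta_0$.

On the closed cone of nonnegative definite elements of $M(m)$, the functional $W_{F_t}$ is coercive and lower semicontinuous. Hence it has a minimizer $\gamma_t$. Comparing with $\gamma_t+x\mathbf 1$ and letting $x\downarrow0$, Fatou's lemma gives $\int\operatorname{tr}\gamma_t^{-1}\le\int\operatorname{tr}F_t$. If $z^*\gamma_t(\lambda_0)z=0$ for a unit vector $z$, then $z^*\gamma_t(\lambda)z=O((\lambda-\lambda_0)^2)$, and $\operatorname{tr}\gamma_t^{-1}$ would not be integrable. Thus $\gamma_t\in\Theta(m)$. It is unique by strict convexity and satisfies
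$$\langle\gamma_t^{-1}-w-tY,v\rangle=0\qquad\text{for all }v\in M(m). \tag{3.5}$$

The inequality $Q_{w,tY}(\gamma_t)\le Q_{w,tY}(\gamma_0)$, together with (3.1) and (3.2), gives $K_w(\gamma_t)\le C\Lambda$. Let $A_t=w^{1/2}\gamma_tw^{1/2}$. Taking $v=U$ in (3.5), we obtain the identity
$$\begin{aligned}\langle wUw,\gamma_t-w^{-1}\rangle+t\|U\|_w^2+t\langle B,U\rangle&=\langle U,\,w\gamma_tw-2w+\gamma_t^{-1}\rangle\\&=\langle w^{1/2}Uw^{1/2},\,A_t+A_t^{-1}-2\cdot\mathbf 1\rangle .\end{aligned}$$
The matrix $A_t+A_t^{-1}-2\cdot\mathbf 1$ is nonnegative definite, and Lemma 3.1 applies by (3.5). The right side is therefore at most $C\eta\Lambda$ in absolute value. The same bound holds for $\langle B,U\rangle$ and, by (3.1), for $\langle B,\gamma_t-w^{-1}\rangle$. Hence
$$\big|\langle Y,\gamma_t-w^{-1}\rangle+t\|U\|_w^2\big|\le C\eta\Lambda. \tag{3.6}$$

The function $t\mapsto Q_{w,tY}(\gamma_t)$ is a minimum of affine functions. It equals $\kappa$ at $0$ and has the bounded supergradient $\frac12\langle Y,\gamma_t-w^{-1}\rangle$. Integrating (3.6) gives the assertion for $Q_{w,Y}(\gamma_1)$. Subtracting $\frac12\langle Y,\gamma_1-w^{-1}\rangle$ and using (3.6) again gives the assertion for $K_w(\gamma_1)$. $\square$

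## 4. UNIFORM EXPANSIONS AND ASYMPTOTIC EFFICIENCY

Assumption 2.1 is in force throughout this section. Put $\zeta(v)=\langle I-\mathbb EI,v\rangle$. The first two lemmas describe the noise and the bias of the periodogram.

**Lemma 4.1.** *For $v\in\mathcal H$ we have $\mathbb E\zeta(v)^4\le C\|v\|^4/T^2$. Further, let $\mathcal M_T$ be a set of models with $p\le P_T$. For $m\in\mathcal M_T$, let $w_m=w_{m,T}$ be nonrandom and regular, with $\max_m\|w_m-f\|_1\to0$. Define $U_m\in M(m)$ by*
$$\langle U_m,v\rangle_{w_m}=\zeta(v)\qquad\text{for all }v\in M(m).$$
*Then $\max_m\|U_m\|_\infty=o_P(1)$, and uniformly in $m$,*
$$\sqrt T\,\|U_m\|_{w_m}=(1+o(1))\sqrt{2c_hk(m)}+\xi_m,\qquad\mathbb E\xi_m^4\le C .$$

**Lemma 4.2.** *For $n\le P_T$ there is a nonrandom $B_n\in\mathcal H$ with $S_nB_n=S_n(\mathbb EI-f)$ and*
$$\|B_n\|_\infty\le\frac{Cn\log T}{T},\qquad\|B_n\|^2\le C\,\frac{p^2+n^2b(p)}{T^2}\quad(1\le p\le n).$$

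Define
$$\Delta(m)=\min_{\Theta(m)}K,\qquad L_T(m)=\Delta(m)+\frac{c_hk(m)}{2T},\qquad L_T^\alpha(m)=\Delta(m)+\big(\alpha_T-\tfrac12\big)\frac{c_hk(m)}{T}.$$

**Theorem 4.3.** *With probability tending to one, all estimates $\hat\gamma_m$ with $p\le P_T$ exist and are unique. There are random variables $Z_T$, not depending on $m$, such that uniformly in $m$*
$$K(\hat\gamma_m)=(1+o_P(1))L_T(m),\qquad C_T(m)=Z_T+(1+o_P(1))L_T^\alpha(m).$$

*Proof.* The function $r=g-\pi_mg$ satisfies $\|r\|_\infty\le C\log(p+1)$. By (3.3),
$$b(p)\le\|g-\pi_mg\|^2\le C\log(p+1)\,\Delta(m). \tag{4.1}$$
In particular $\Delta(m)>0$ for every $m$. Since also $TL_T(m)\ge cp$, dominated convergence gives
$$\sum_m\frac{\log^2(p+1)}{(TL_T(m))^2}\to0. \tag{4.2}$$

Take $w_m=f$ in Lemma 4.1. Let $\rho_m$ be the residual of the $\langle\cdot,\cdot\rangle_f$-orthogonal projection of $g$ onto $M(m)$. By (4.1), $\|\rho_m\|^2\le C\log(p+1)L_T(m)$. Markov's inequality for fourth moments and (4.2) now give, uniformly in $m$,
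$$\|U_m\|_f^2=2c_hk(m)/T+o_P(L_T(m)),\qquad\zeta(\rho_m)=o_P(L_T(m)).$$
For $B=B_{P_T}$, Lemma 4.2 and (4.1) give $\|B\|_\infty\to0$ and $\|B\|^2\le C(P_T/T)L_T(m)$.

Put $Y=fU_mf+B$. Then $\langle I-f,v\rangle=\langle Y,v\rangle$ for $v\in M(m)$, and $\langle fU_mf,g\rangle=\zeta(g-\rho_m)$. Hence, for $\gamma\in\Theta(m)$,
$$W_I(\gamma)=Z_T-\tfrac12\zeta(\rho_m)+Q_{f,Y}(\gamma),\qquad Z_T=W_f(g)+\tfrac12\zeta(g)+\tfrac12\langle B,g\rangle .$$
Apply Theorem 3.2 with $\Lambda=L_T(m)+\|U_m\|^2$ and $\eta=o_P(1)$. Both expansions follow, because $L_T\le CL_T^\alpha$. $\square$

**Corollary 4.4.** *We have $L_T^\alpha(\hat m)/\min_mL_T^\alpha(m)\to1$ and $\hat p\to\infty$ in probability, and $\mathbb P(\hat G\supseteq G_0)\to1$. AIC is efficient.*

*Proof.* The first and last statements follow directly from Theorem 4.3. By (3.4),
$$\Delta(p,G_0)\le C\|\sigma_pg-g\|^2\to0, \tag{4.3}$$
so $\min L^\alpha_T\to0$. On the other hand, $\Delta(m)>0$ for each fixed $m$. If $G$ misses an edge of $G_0$, apply (3.3) with $r$ equal to one nonzero Fourier term of $g$ on that edge together with its adjoint. This gives $\inf_p\Delta(p,G)>0$. $\square$

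Eichler proves efficiency for $\beta>1$ and $P_T^{5/2}\log^2T=o(T)$, with a priori bounds on the parameter set. Corollary 4.4 needs none of these restrictions.

To compare graphs we need errors of order $o(p/T)$ rather than $o(L_T)$. These are obtained by expanding around a point that the competing models share.

**Lemma 4.5.** *In the setting of Lemma 4.1, suppose that the smallest order in $\mathcal M_T$ tends to infinity, that $w_m^{-1}\in\Theta(m)$, and that $e_m=\pi_m(f-w_m)$ satisfies $\max_mp\|e_m\|^2\to0$. Then, uniformly in $m\in\mathcal M_T$,*
$$W_I(w_m^{-1})-W_I(\hat\gamma_m)=\tfrac14\|U_m+D_m\|_{w_m}^2+o_P\big(p/T+\|e_m\|^2\big),$$
*where $\|U_m\|_{w_m}^2=(2+o_P(1))c_hk(m)/T$ and $c\|e_m\|\le\|D_m\|\le C\|e_m\|$.*

## 5. CONSISTENT SELECTION OF THE GRAPH

**Theorem 5.1.** *Suppose that Assumption 2.1 and (1.1) hold and that $P_T\ge\sqrt T$. Then*
$$\mathbb P(\hat G=G_0)\to1 .$$
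*In particular, AIC is both consistent and efficient. Moreover, for all large $T$, every minimizer of $L_T$ has the graph $G_0$.*

Condition (1.1) follows from $\sum|u||R(u)|^2<\infty$, and hence from $\sum|u|^{1/2}|R(u)|<\infty$.

It also follows from absolute regularity. In that case the joint law of the past and a sufficiently distant future is not singular with respect to the product of its marginals. By the Feldman–Hájek theorem and (2.1), the matrix $(R(n+i+j))_{i,j\ge0}$ is then Hilbert–Schmidt for some $n$, so $\sum|u||R(u)|^2<\infty$ (cf. Ibragimov and Rozanov 1978).

For the proof put
$$g_q=S_qg,\qquad f_q=g_q^{-1},\qquad e_q=S_q(f-f_q),\qquad\mu(p)=\max_{N\ge p}\frac{b(N)-b(2N)}{N}.$$
The function $e_q$ records the covariances up to lag $q$ that the truncated true model fails to reproduce. It is the only systematic signal available to a false edge. The next lemma says that a small increase of the order makes this signal small.

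**Lemma 5.2.** *Suppose that (1.1) holds. Then $Nb(N)\to0$, and $g_q$ is regular for all large $q$. For every $\delta\in(0,1)$ and all sufficiently large $p$, there is an integer $q\in[p,(1+\delta)p]$ with*
$$\|e_q\|^2\le\delta\,p\,\mu(p)+C\,p\,b(p)^2 .$$

*Proof of Theorem 5.1.* Write $\varepsilon=\varepsilon_T$ and $\ell=\min L_T^\alpha$. Note that $1/T\le2\varepsilon$ and $(\alpha_T-\frac12)/T\ge c\varepsilon$ for large $T$.

Choose nonrandom $q_T\to\infty$ with $\mathbb P(\hat p\ge q_T)\to1$. Since $\|f-f_q\|^2\le Cb(q)=o(1/q)$, Lemma 4.5 applies with $w_m=f_q$ to all models $(q,G)$ with $q_T\le q\le P_T$ and $G\supseteq G_0$. Its bound on $U_m$ for the complete graph, together with Lemma 4.2, gives
$$\|S_q(I-f)\|^2\le Cq/T\qquad(q_T\le q\le P_T). \tag{5.1}$$
This and the following statements hold with probability tending to one.

*Step 1: the omitted tail is small.* By (3.4), $\ell\le Cb(p)+Cp\varepsilon$ for large $p\le P_T$. Taking $p=\lceil\delta\varepsilon^{-1/2}\rceil$ with $\delta$ arbitrarily small shows that $\ell=o(\sqrt\varepsilon)$. Corollary 4.4, and (3.3) with the bounded function $r=g-g_{\hat p}$, give
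$$\hat p\,\varepsilon+b(\hat p)\le C\ell=o(\sqrt\varepsilon). \tag{5.2}$$

*Step 2: we have $\mu(\hat p)\le C\varepsilon$.* Let $N\ge\hat p$ attain the maximum $\mu=\mu(\hat p)$. We may assume $\mu\ge\varepsilon$. Then $N\varepsilon\le N\mu\le b(\hat p)\le C\ell$, so $N=o(\varepsilon^{-1/2})$ and $4N\le P_T$.

Lemma 5.2, applied at $2N$, and (5.2) yield $q\in[2N,4N]$ with $\|e_q\|^2\le2\delta N\mu+N\varepsilon$. By (5.1), the function $Y=S_q(I-f_q)$ satisfies
$$\|Y\|^2\le4\delta N\mu+CN\varepsilon\le C\ell,\qquad\|Y\|_\infty^2\le CN\ell\le C\ell^2/\varepsilon\to0 .$$
The estimate $\hat\gamma_{\hat m}$ has degree at most $N$. Thus (3.3) with $w=f_q$ and $r=g_q-g_N$ gives $K_{f_q}(\hat\gamma_{\hat m})\ge cN\mu$. By (3.2),
$$W_I(\hat\gamma_{\hat m})-W_I(g_q)=Q_{f_q,Y}(\hat\gamma_{\hat m})\ge(c-C\delta)N\mu-CN\varepsilon .$$
The left side is at most $CN\varepsilon$, because $C_T(\hat m)\le C_T(q,G_0)$ and $g_q\in\Theta(q,G_0)$. A small fixed $\delta$ proves the claim.

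*Step 3: removal of false edges.* Take a new $\delta\in(0,1)$. By Lemma 5.2, Step 2 and (5.2), there is $q\in[\hat p,(1+\delta)\hat p]$ with $q\le P_T$ and $\|e_q\|^2\le C\delta q\varepsilon$. Lemma 4.5 gives, for every $G\supseteq G_0$,
$$\Big|C_T(q,G)-W_I(g_q)-\big(\alpha_T-\tfrac12\big)\frac{c_hk(q,G)}{T}\Big|\le C\sqrt\delta\,q\varepsilon .$$
Since $\Theta(\hat p,\hat G)\subseteq\Theta(q,\hat G)$, we also have $C_T(\hat m)\ge C_T(q,\hat G)-C\delta q\varepsilon$.

If $\hat G\supsetneq G_0$, then $k(q,\hat G)-k(q,G_0)\ge2q+1$, and therefore
$$0\ge C_T(\hat m)-C_T(q,G_0)\ge(c-C\sqrt\delta)\,q\varepsilon .$$
This is impossible for small $\delta$. By Corollary 4.4, $\hat G=G_0$.

For the last assertion, repeat the argument with $f$ in place of $I$, with penalty $c_hk(m)/(2T)$, and with $\varepsilon=1/T$. The noise and bias terms are then absent, and Theorem 3.2 gives the expansion of Lemma 4.5 with $U_m=0$. $\square$

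The condition $P_T\ge\sqrt T$ only keeps the upper limit on the order from binding. The proof works whenever $\ell=o(\varepsilon_TP_T)$, since $\ell$ is then also the minimum over all orders. For $\beta\ge1$ we have $b(N)=o(N^{-2})$, so $P_T\ge T^{1/3}$ suffices. This is compatible with Eichler's range of orders.

## 6. FALSE EDGES BEYOND THE THRESHOLD

Let $X_3$ be standard white noise. Pass it through a real filter with bounded transfer function $\psi\ne0$, and add two independent standard white noises to the output to obtain $X_1$ and $X_2$. Then
$$f=\begin{pmatrix}1+|\psi|^2&|\psi|^2&\psi\\|\psi|^2&1+|\psi|^2&\psi\\\bar\psi&\bar\psi&1\end{pmatrix},\qquad g=\begin{pmatrix}1&0&-\psi\\0&1&-\psi\\-\bar\psi&-\bar\psi&1+2|\psi|^2\end{pmatrix}. \tag{6.1}$$
Condition (2.1) holds, and $G_0$ is the path $1-3-2$. Let $G_1$ be $G_0$ with the edge $1-2$ added.

Our first example is an ideal low-pass filter inside a larger system.

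**Theorem 6.1.** *Let $\psi=s$ on $[-\pi/2,\pi/2]$ and $\psi=0$ elsewhere, and append $d-3$ independent standard white noises to the process (6.1). There are absolute constants $s_0,C_0>0$ such that, for $0<s\le s_0$ and $d\ge C_0s^{-4}$:*

*(i) $N\sum_{|u|>N}|R(u)|^2\le C_0s^2$ for all $N$;*

*(ii) every information criterion selects the false edge $1-2$ with probability tending to one;*

*(iii) so does every efficient selection.*

Thus no selection is both consistent and efficient for this process, even one that knows its distribution. The reason is that the false edge removes a fixed fraction of the approximation error at every order.

**Lemma 6.2.** *For this filter, $d=3$ and sufficiently small $s$, there are absolute constants $c,C$ such that for all $p\ge1$,*
$$cs^4/p\le\Delta(p,G_0)-\Delta(p,G_1)\le\Delta(p,G_0)\le Cs^2/p .$$

*Proof of Theorem 6.1.* Part (i) follows from $\psi^2=s\psi$ and $|\psi[u]|\le s/|u|$.

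Both $K$ and $\Theta(m)$ are invariant under sign changes of the appended components. The unique minimizer of $K$ is therefore block diagonal, and $\Delta(p,G)$ equals its trivariate value for the subgraph on $\{1,2,3\}$. In particular, $L_T^\alpha(p,G)\ge L_T^\alpha(p,G_0)$ if $G\supseteq G_0$ lacks the edge $1-2$.

Put $\tau=(\alpha_T-\frac12)c_h/T$, and let $p\le P_T$ minimize $L_T^\alpha(\cdot,G_0)$. We have $dp\le k(p,G_0)\le4dp$. If $p$ exceeds $p'=\lceil(\tau d)^{-1/2}\rceil$, comparison with $p'$ gives $\tau dp\le C\sqrt{\tau d}$ for large $T$. In either case $\tau dp^2\le C$, with an absolute constant. Lemma 6.2 now gives $L_T^\alpha(p,G_0)\le C/p$ and
$$L_T^\alpha(p,G_1)\le L_T^\alpha(p,G_0)-\frac{cs^4}{p}+\frac{C}{dp}\le(1-c's^4)L_T^\alpha(p,G_0)$$
with $c'>0$, provided $C_0$ is large. Part (ii) follows from Corollary 4.4.

By Theorem 4.3, an efficient selection $\tilde m$ satisfies $L_T(\tilde m)/\min L_T\to1$ in probability. As in Corollary 4.4, its graph contains $G_0$ with probability tending to one. The last display with $\alpha_T=1$ gives (iii). $\square$

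Failure also occurs in dimension three with Hölder continuous spectra.

**Theorem 6.3.** *For every information criterion there is a process (6.1) of infinite order such that $\sum_u|u|^\beta|R(u)|<\infty$ for all $\beta\in[0,1/2)$ and $\limsup_T\mathbb P(\hat G=G_1)=1$.*

*Proof.* Start with $a_0=N_0=1$. Given $T_j$, put
$$\epsilon_j=\varepsilon_{T_j},\qquad\omega_j=\log(1/\epsilon_j),\qquad a_j=\omega_j^{1/2}\epsilon_j^{1/4},\qquad N_j=\lceil\omega_j^2\epsilon_j^{-1/2}\rceil .$$
Choose $T_j\uparrow\infty$ inductively, so fast that
$$\epsilon_j\le2^{-j},\qquad a_j\le a_{j-1}/2,\qquad N_j\ge4N_{j-1},\qquad N_{j-1}\le\min(\omega_j,P_{T_j}).$$
Let $\psi=\sum_{j\ge1}a_je^{-iN_j\lambda}$. Then $\sum_ja_jN_j^\beta<\infty$ for $\beta<1/2$, which gives the stated summability.

Take $T=T_j$, and abbreviate $\varepsilon=\epsilon_j$, $n=N_{j-1}$ and $\tau=\sum_{l\ge j}a_l^2\in[a_j^2,2a_j^2]$. As $j\to\infty$,
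$$n\varepsilon=o(\tau^2),\qquad n\tau^2\to0,\qquad\tau/\varepsilon=o(N_j). \tag{6.2}$$

Let $w$ be the spectral matrix obtained by keeping only the terms $l<j$ of the filter and raising both noise variances to $1+\tau$. Then $w^{-1}\in\Theta(n,G_0)$, $\|w-f\|_\infty\to0$ and $\|w-f\|^2\le C\tau$. Hence $\min L^\alpha_T\le C\tau$. Corollary 4.4 and (6.2) give $\hat p\le N_j/2$ with probability tending to one.

For $p\le N_j/2$, the only nonzero entries of $S_p(f-w)$ are the constants $\tau$ in positions $(1,2)$ and $(2,1)$. Apply Lemma 4.5 with $w_m=w$. For $m=(p,G_0)$ with $n\le p\le\min(N_j/2,P_T)$ we have $e_m=0$, and so $C_T(m)\ge W_I(w^{-1})$. For $p<n$, nesting gives $C_T(p,G_0)\ge W_I(w^{-1})-Cn\varepsilon$. For $m=(n,G_1)$ we have $\|e_m\|^2=2\tau^2$, and so
$$C_T(n,G_1)\le W_I(w^{-1})-c\tau^2+Cn\varepsilon .$$
These bounds hold simultaneously with probability tending to one. By (6.2) they exclude $\hat G=G_0$. Since $\mathbb P(\hat G\supseteq G_0)\to1$, the result follows. $\square$

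At $\beta=0$ the failure extends to all procedures. The proof uses a diagonal construction of the kind introduced for ergodic processes by Ornstein and Weiss (1990). Related impossibility results concern tests of conditional independence with uniform level (Shah and Peters 2020) and tests of independence between ergodic processes (Yao and Zhou 2026). Here the failure is pointwise and the process is Gaussian with summable covariances.

**Theorem 6.4.** *Let $\tilde G_T$ be any estimator of the graph that is consistent for every trivariate Gaussian autoregression of finite order satisfying (2.1) for some $c_0$. There is a process (6.1) with $\sum_u|R(u)|<\infty$ for which*
$$\limsup_T\mathbb P(\tilde G_T\text{ contains }1-2)=1 .$$

*Proof.* Put $a_1=1$ and $N_0=T_0=0$. Suppose that $a_1,\dots,a_j>0$ and $N_1,\dots,N_{j-1}$ have been chosen. Take the process with filter $\sum_{l<j}a_le^{-iN_l\lambda}$, and add $a_j\xi(t)$ to both $X_1(t)$ and $X_2(t)$, where $\xi$ is a further independent standard white noise. The inverse spectral matrix of this process is a trigonometric polynomial with nonzero $(1,2)$ entry. Hence, for some $T_j>T_{j-1}$, the estimator $\tilde G_{T_j}$ contains $1-2$ with probability at least $1-1/j$.

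Set $N_j=T_j+N_{j-1}$. The variables $X_3(t-N_j)$, $1\le t\le T_j$, do not enter the first $T_j$ observations. Replacing $\xi(t)$ by $X_3(t-N_j)$ therefore leaves the law of these observations unchanged. The result is the process (6.1) with filter $\sum_{l\le j}a_le^{-iN_l\lambda}$.

A nonsingular Gaussian law depends continuously on its covariance matrix in total variation. So there is $\delta_j>0$ such that adding any filter with absolute coefficient sum at most $\delta_j$ changes the above probability by at most $1/j$. Put $a_{j+1}=\min(a_j,\delta_j)/2$. Then $\sum_{l>j}a_l\le\delta_j$ for all $j$, and $\psi=\sum_la_le^{-iN_l\lambda}$ has the required properties. $\square$

## 7. A TWO-STEP SELECTION

The failures in Theorems 6.1 and 6.3 arise because the graph is chosen at the order that is best for the criterion. They can be avoided by choosing the graph at a deliberately excessive order. Let $P_T=\lfloor T/\log^2T\rfloor$ and $\alpha_T=1$, and define
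$$\tilde G=\operatorname*{argmin}_GC_T(P_T,G),\qquad\tilde p=\operatorname*{argmin}_{p\le P_T}C_T(p,\tilde G).$$

**Theorem 7.1.** *Suppose that Assumption 2.1(i) holds.*

*(i) If $\sum_{|u|>N}|R(u)|^2=O(N^{-a})$ for some $a>0$, then $(\tilde p,\tilde G)$ is consistent.*

*(ii) If $\sum_u|u|^\beta|R(u)|<\infty$ for some $\beta>0$, then it is consistent and efficient.*

For (ii) we need to know that a bounded number of extra lags can replace all false edges.

**Lemma 7.2.** *Suppose that $\sum_u|R(u)|<\infty$. For every $\delta\in(0,1)$ there is $n$ such that $\Delta(p+n,G_0)\le(1+C\delta)\Delta(p,G)$ for all large $p$ and all $G$.*

*Proof of Theorem 7.1.* (i) We may assume $a<1$. By (A.1) and (A.2), $\|g(\cdot+x)-g\|^2\le C|x|^a$. Integrating against the Fejér kernel and using (4.3) gives $\Delta(p,G)\le Cp^{-a}$ for $G\supseteq G_0$. For these graphs $\Delta(P_T,G)=o(P_T/T)$, and Theorem 4.3 yields
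$$C_T(P_T,G)-Z_T=(1+o_P(1))\,c_hk(P_T,G)/(2T).$$
If $G\supsetneq G_0$, then $k(P_T,G)\ge(1+c)k(P_T,G_0)$. If $G\not\supseteq G_0$, the left side is bounded away from zero with probability tending to one. This proves (i).

(ii) Part (i) applies. Let $(p,G)$ minimize $L_T$. Then $p\to\infty$, and $G\supseteq G_0$ for large $T$. Comparison with $(\lceil\sqrt T\rceil,G_0)$ gives $p=o(P_T)$. By Lemma 7.2,
$$\min_{q\le P_T}L_T(q,G_0)\le(1+o(1))\min_mL_T(m).$$
Efficiency now follows from (i) and Theorem 4.3. $\square$

## APPENDIX A. KERNELS AND DATA TAPERS

We use the following classical facts (Zygmund 1959).

- A trigonometric polynomial $v$ of degree $p$ satisfies $\|v\|_\infty\le\sqrt{2p+1}\,\|v\|$. By Bernstein's inequality, the $L^1$, $L^2$ and $L^\infty$ norms of its derivative are at most $p$ times those of $v$. Consequently $\|v\|_\infty$ is at most twice the maximum of $|v|$ on a grid of $Cp$ points.
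- For bounded $v$, we have $\|S_pv\|_\infty\le C\log(p+1)\|v\|_\infty$. The Fourier sums of a step function are uniformly bounded.
- The de la Vallée Poussin kernel $V_n$ has degree at most $2n$, with $V_n[u]=1$ for $|u|\le n$, $\|V_n\|_1\le3$ and $\|V_n'\|_1\le6n$.

Let $t(N)=\sum_{|u|>N}|v[u]|^2$. Parseval's identity and summation by parts give
$$\|v(\cdot+x)-v\|^2\le x^2\|(S_Nv)'\|^2+4t(N),\qquad\|(S_Nv)'\|^2\le\sum_{n=0}^{N-1}(2n+1)t(n). \tag{A.1}$$
Conversely, $t(N)$ is at most the average of $\|v(\cdot+x)-v\|^2$ over $0\le x\le2/N$. By (2.1),
$$\|g(\cdot+x)-g\|\le c_0^2\|f(\cdot+x)-f\|\le c_0^4\|g(\cdot+x)-g\|. \tag{A.2}$$

Since the taper has bounded variation, $\sum_t(h_{t+u}-h_t)^2\le C|u|$. The kernels
$$\Phi_T(x)=H_2^{-1}\Big|\sum_th_te^{-itx}\Big|^2,\qquad\Psi_T(x)=H_4^{-1}\Big|\sum_th_t^2e^{-itx}\Big|^2$$
have integral one. By summation by parts they are bounded by $C\min(T,T^{-1}x^{-2})$, so they are approximate identities (cf. Dahlhaus 1983). We have $\mathbb EI=\Phi_T*f$, $|1-\Phi_T[u]|\le C|u|/T$ and $TH_4/H_2^2\to c_h$.

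## APPENDIX B. PROOFS OF THE LEMMAS

*Proof of Lemma 3.1.* Write $K_w=K_w(\gamma)$, and divide the circle into $p+1$ equal arcs. The Fejér kernel of degree $p$, centred at the midpoint of an arc, is at least $4(p+1)/\pi^2$ on that arc. Its integrals against $\operatorname{tr}\gamma^{-1}$ and $\operatorname{tr}F$ agree. Hence the integral of $\operatorname{tr}A^{-1}$ over each arc is at most $C/p$.

Call an arc *bad* if the smallest eigenvalue of $\gamma$ is below $1/(4c_1)$ somewhere on it. On the other arcs, the eigenvalues $x$ of $A$ are at least $1/(4c_1^2)$, so $x+x^{-1}-2\le C\varphi(x)$. On bad arcs we use $x-2\le2\varphi(x)$. It therefore suffices to show that there are at most $CpK_w$ bad arcs.

Write $\gamma=\gamma_1+\gamma_2$, where $\gamma_2$ equals $\gamma$ on the set where the largest eigenvalue of $\gamma$ exceeds $2c_1$ and vanishes elsewhere. On that set $A$ has an eigenvalue above $2$, so $\|\gamma_2\|_1\le CK_w$. Since $\gamma'=V_p'*\gamma$,
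$$|\gamma'|\le Cp+|V_p'*\gamma_2|,\qquad\|V_p'*\gamma_2\|_1\le CpK_w .$$
The Lebesgue integral of $|V_p'*\gamma_2|$ exceeds $1/(8c_1)$ on at most $CpK_w$ arcs. On any other bad arc, the smallest eigenvalue of $\gamma$ stays below $1/(2c_1)$ on a subarc of length $c/p$. There $A$ has an eigenvalue below $1/2$, so the arc contributes at least $c/p$ to $K_w$. This proves the required count. $\square$

*Proof of Lemma 4.1.* Write $P=P_T$. Let $\mathbf v=(v[s-t])_{s,t\in\mathbb Z}$, define $\mathbf f$ in the same way, and let $\mathbf h$ be the block diagonal matrix with blocks $h_t\mathbf 1$. Then $\langle I,v\rangle=X'\mathbf{hvh}X/H_2$.

Write the observations as $\Sigma^{1/2}z$, where $z$ is standard normal and $\Sigma\le c_0\mathbf 1$. Then $\zeta(v)=z'\Gamma_vz-\operatorname{tr}\Gamma_v$, where $\Gamma_v=\Sigma^{1/2}\mathbf{hvh}\Sigma^{1/2}/H_2$ satisfies
$$|\Gamma_v|^2\le C\|v\|^2/T,\qquad\|\Gamma_v\|_{\rm op}\le C\|v\|_\infty/T .$$
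The Hanson–Wright inequality (Rudelson and Vershynin 2013) states that
$$\mathbb P(|\zeta(v)|>x)\le2\exp\big(-c\min(x^2/|\Gamma_v|^2,\;x/\|\Gamma_v\|_{\rm op})\big).$$
Since $\|\Gamma_v\|_{\rm op}\le|\Gamma_v|$, this gives the bound on $\mathbb E\zeta(v)^4$.

*Uniform norms.* Let $Y$ be either $U_m$ or $\Xi=S_{2P}(I-\mathbb EI)$. Each real coordinate of $Y(\lambda)$ equals $\zeta(v)$, where $v$ is the nonrandom polynomial representing the corresponding evaluation functional. This $v$ has $\|v\|^2\le CP$ and $\|v\|_\infty\le CP$. A union bound over a grid gives
$$\mathbb P(\|Y\|_\infty>x)\le CP\exp\big(-c(T/P)\min(x,x^2)\big).$$
There are at most $CP$ models, and $T/(P\log T)\to\infty$. Hence $\max_m\|U_m\|_\infty=o_P(1)$ and $\mathbb E\|\Xi\|_\infty^2\le C$.

*Fluctuations.* Put $\nu_m=\sqrt T\|U_m\|_{w_m}=\sqrt T\max_v\zeta(v)$, where $v$ ranges over the $\|\cdot\|_{w_m}$-unit sphere of $M(m)$. As a function of $z$ it is locally Lipschitz. Since $|\mathbf{vh}X|^2=H_2\langle I,v^2\rangle$ and $v^2$ has degree at most $2P$,
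$$|\nabla\nu_m|^2\le4T\max_v|\Gamma_vz|^2\le C\max_v\langle I,v^2\rangle\le C(1+\|\Xi\|_\infty).$$
The Gaussian Poincaré inequality $\mathbb E|\nu-\mathbb E\nu|^4\le C\,\mathbb E|\nabla\nu|^4$ (Pisier 1986) gives $\mathbb E|\nu_m-\mathbb E\nu_m|^4\le C$. As $\nu_m\ge0$, the variable $\xi_m=\nu_m-(\mathbb E\nu_m^2)^{1/2}$ also has bounded fourth moment.

*Second moment.* Let $(v_j)$ be a $\langle\cdot,\cdot\rangle_{w_m}$-orthonormal basis of $M(m)$. Then
$$\mathbb E\nu_m^2=T\sum_j\operatorname{var}\zeta(v_j),\qquad\operatorname{var}\zeta(v)=2H_2^{-2}\,|\mathbf f^{1/2}\mathbf{hvh}\,\mathbf f^{1/2}|^2 .$$
For $v\in M(m)$ we have $|\mathbf{hvh}-\mathbf{vh}^2|^2\le Cp\|v\|^2$ and $|\mathbf{vh}^2|^2\le T\|v\|^2$. Moreover,
$$|\mathbf f^{1/2}\mathbf{vh}^2\mathbf f^{1/2}|^2=\operatorname{tr}(\mathbf h^2\mathbf{vfv}\,\mathbf h^2\mathbf f)=H_4\langle vfv,\Psi_T*f\rangle .$$
Thus $T\operatorname{var}\zeta(v_j)=2c_h\langle v_jfv_j,\Psi_T*f\rangle+o(1)$, uniformly in $j$ and $m$.

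The bound on evaluation functionals gives $\sum_j|v_j(\lambda)|^2\le Cp$. Since $\langle v_jw_mv_j,w_m\rangle=1$, it follows that
$$\sum_j\big|\langle v_jfv_j,\Psi_T*f\rangle-1\big|\le Cp\big(\|\Psi_T*f-f\|_1+\|f-w_m\|_1\big)=o(p).$$
Hence $\mathbb E\nu_m^2=(2+o(1))c_hk(m)$. $\square$

*Proof of Lemma 4.2.* Take $B_n=V_n*(\Phi_T*f-f)$. The function $V_n*f$ has Lipschitz constant at most $Cn$. Therefore $\|B_n\|_\infty\le Cn\int|x|\Phi_T(x)\le Cn\log T/T$. Further,
$$\|B_n\|^2\le\frac C{T^2}\sum_{|u|\le2n}u^2|R(u)|^2\le\frac{Cn^2}{T^2}\|f(\cdot+1/n)-f\|^2 .$$
By (A.2), and (A.1) applied to $g$ with $N=p$, the last squared norm is at most $C(p^2/n^2+b(p))$. $\square$

*Proof of Lemma 4.5.* Define $D_m\in M(m)$ by $\langle D_m,v\rangle_{w_m}=\langle e_m,v\rangle$ for $v\in M(m)$. Its norm is comparable to $\|e_m\|$, so $\max_m\|D_m\|_\infty\to0$. Since $\sum_{m\in\mathcal M_T}p^{-2}\to0$, we have $\max_m|\xi_m|/\sqrt p=o_P(1)$. This gives the statement on $U_m$.

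For $\gamma\in\Theta(m)$,
$$W_I(\gamma)-W_I(w_m^{-1})=Q_{w_m,Y}(\gamma),\qquad Y=w_m(U_m+D_m)w_m+B_p .$$
Lemma 4.2 gives $\|B_p\|\le Cp/T$ and $\|B_p\|_\infty\to0$ uniformly. Now apply Theorem 3.2 with $\kappa=0$ and $\Lambda=\|U_m+D_m\|^2+p/T$. $\square$

*Proof of Lemma 5.2.* By (1.1), (A.1) and (A.2), $\|g(\cdot+x)-g\|^2=o(|x|)$. The converse stated after (A.1) gives $Nb(N)\to0$, and then (A.1) gives $\|g_q'\|^2=o(q)$. Hence
$$\|g_q-\sigma_qg\|_\infty\le\frac1{q+1}\sum_{|u|\le q}|u||g[u]|\le Cq^{-1/2}\|g_q'\|\to0 .$$
Since $\sigma_qg$ satisfies the bounds (2.1), $g_q$ is regular for large $q$.

With $r=g-g_q$ we have
$$f-f_q=-f_qrf_q+f_qrfrf_q. \tag{B.1}$$
The last term has $L^1$ norm at most $Cb(q)$. Each of its Fourier coefficients obeys the same bound, so its image under $S_q$ has squared norm at most $Cqb(q)^2$.

For the first term, let $\Omega(\lambda)$ be the matrix of the linear map $Z\mapsto f_q(\lambda)Zf_q(\lambda)$. Then $|\Omega''|\le C(|g_q''|+|g_q'|^2)$. Bernstein's inequality gives $\|\Omega''\|\le Cq\|g_q'\|=o(q^{3/2})$. By the Cauchy–Schwarz inequality there are $\theta_q\to0$ with
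$$\sum_{|u|\ge N}|\Omega[u]|\le\theta_q(q/N)^{3/2}\qquad\text{for all }N\ge1. \tag{B.2}$$

Fix an integer $J\ge1$, put $n=\lfloor\delta p/J\rfloor$, and let $p\le q\le2p$. Split $r$ into the parts with $|u|$ in $(q,q+n]$, in $(q+n,2q]$, and in $(2^jq,2^{j+1}q]$ for $j\ge1$. The second part has squared norm at most $q\mu(p)$, and its lags are at distance at least $n$ from $[-q,q]$. The $j$th dyadic part has squared norm at most $2^jq\mu(p)$, and its lags are at distance at least $2^{j-1}q$. Boundedness of $\Omega$ for the first part, and (B.2) for the others, give
$$\|S_q(f_qrf_q)\|\le C\big(b(q)-b(q+n)\big)^{1/2}+C\theta_q\Big((J/\delta)^{3/2}+\sum_{j\ge1}2^{-j}\Big)\big(p\mu(p)\big)^{1/2}.$$

For $q=p+in$ with $0\le i<J$, the intervals $(q,q+n]$ are disjoint subsets of $(p,(1+\delta)p]$. One of them therefore satisfies $b(q)-b(q+n)\le p\mu(p)/J$. Choose first $J$ and then $p$ large. The assertion follows from (B.1). $\square$

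*Proof of Lemma 6.2.* For small $s$ we may take $c_0=2$, so all constants are absolute. Put $\psi_p=S_p\psi$. Then $\|\psi_p\|_\infty\le Cs$ and $\|\psi-\psi_p\|\le Cs/\sqrt p$. Since $\psi^2=s\psi$, we have $g_p=\mathbf 1+O(s)$ uniformly, and (3.4) gives the upper bound.

Inverting $g_p$ gives $f_p=\operatorname{diag}(1,1,0)+\nu zz'$, where
$$z=(\psi_p,\psi_p,1)',\qquad\nu=(1+2s\psi_p-2\psi_p^2)^{-1}.$$
From $s\psi-\psi^2=0$ we get $\|1-\nu\|\le Cs^2/\sqrt p$. With $\vartheta=S_p(\psi^2-\psi_p^2)$,
$$e_p=\vartheta\,(1,1,0)'(1,1,0)+S_p\big((1-\nu)zz'\big).$$
Consequently $\|e_p\|\le Cs^2/\sqrt p$ and $\|(e_p)_{12}-\vartheta\|\le Cs^4/\sqrt p$.

To bound $\vartheta$ from below, write $\psi=s(1+\chi)/2$. Here $\chi[0]=0$ and $\chi[j]=2\sin(j\pi/2)/(\pi j)$ for $j\ne0$. Then $\vartheta=\frac{s^2}4S_p(\chi^2-(S_p\chi)^2)$. For even $u$ with $|u|\le p$,
$$\vartheta[u]=(-1)^{u/2}\frac{s^2}{\pi^2}\sum_{\substack{j\text{ odd}\\\max(|j|,|j-u|)>p}}\frac1{j(j-u)} .$$
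Every summand is positive, and those with $j>p$ sum to at least $c/p$. There are at least $p$ such values of $u$, so $\|\vartheta\|^2\ge cs^4/p$.

Finally, $K(\gamma)-K(g_p)=Q_{f_p,e_p}(\gamma)$ for $\gamma$ of degree at most $p$. For $m=(p,G)$ with $G\in\{G_0,G_1\}$, apply Theorem 3.2 with $w=f_p$, $\kappa=0$, $B=0$, $\Lambda=\|U\|^2$ and $\eta=Cs^2$, where $U$ represents $\langle e_p,\cdot\rangle$ on $M(m)$. Since $f_p=\mathbf 1+O(s)$,
$$\Delta(m)=K(g_p)-\big(\tfrac14+O(s)\big)\|\pi_me_p\|^2 .$$
The difference between the two graphs is at least $\frac12\|(e_p)_{12}\|^2-Cs\|e_p\|^2\ge cs^4/p$ for small $s$. $\square$

*Proof of Lemma 7.2.* By Wiener's lemma, $g$ has absolutely summable Fourier coefficients. Thus $g_q\to g$ and $f_q\to f$ in the Wiener algebra, and $\|e_q\|_\infty\to0$. For $q\ge p$, (3.2) with $w=f_q$ and $Y=e_q$ gives
$$\Delta(q,G_0)\le K(g_q)\le\Delta(p,G)+C\|e_q\|^2 .$$

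Choose $l\ge1$ with $\|f-S_lf\|_\infty\le\delta$. In the identity $f-f_q=-f_q(g-g_q)f$, replace both outer factors by $S_lf$. For large $q$ this gives
$$\|e_q\|^2\le C\big(b(q)-b(q+2l)\big)+C\delta^2b(q).$$
Among $q=p+2li$ with $0\le i<\lceil1/\delta\rceil$, one has $b(q)-b(q+2l)\le\delta b(p)$. By (3.3), $b(p)\le C\Delta(p,G)$. Since $\Delta(\cdot,G_0)$ is nonincreasing, $n=2l\lceil1/\delta\rceil$ has the required property. $\square$

## REFERENCES

Brillinger, D. R. (1996). Remarks concerning graphical models for time series and point processes. *Revista de Econometria* **16**, 1–23.

Dahlhaus, R. (1983). Spectral analysis with tapered data. *Journal of Time Series Analysis* **4**, 163–175.

Dahlhaus, R. (2000). Graphical interaction models for multivariate time series. *Metrika* **51**, 157–172.

Eichler, M. (preprint). Graphical interaction models for time series: parameter estimation and model selection. The University of Chicago.

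Eichler, M. (2006). Fitting graphical interaction models to multivariate time series. *Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence*. arXiv:1206.6839.

Ibragimov, I. A. and Rozanov, Y. A. (1978). *Gaussian Random Processes*. Springer, New York.

Ing, C.-K. and Wei, C.-Z. (2005). Order selection for same-realization predictions in autoregressive processes. *Annals of Statistics* **33**, 2423–2474.

Jirak, M. and Köstenberger, G. (2024). Sharp oracle inequalities and universality of the AIC and FPE. arXiv:2406.13513.

Jung, A., Hannak, G. and Görtz, N. (2015). Graphical LASSO based model selection for time series. *IEEE Signal Processing Letters* **22**, 1781–1785.

Matsuda, Y., Yajima, Y. and Tong, H. (2006). Selecting models with different spectral density matrix structures by the cross-validated log likelihood criterion. *Bernoulli* **12**, 221–249.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica* **62**, 1349–1382.

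Ornstein, D. S. and Weiss, B. (1990). How sampling reveals a process. *Annals of Probability* **18**, 905–930.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, Springer, pp. 167–241.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability* **18**, no. 82.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* **48**, 1514–1538.

Shao, J. (1997). An asymptotic theory for linear model selection. *Statistica Sinica* **7**, 221–264.

Shibata, R. (1980). Asymptotically efficient selection of the order of the model for estimating parameters of a linear process. *Annals of Statistics* **8**, 147–164.

Songsiri, J., Dahl, J. and Vandenberghe, L. (2010). Graphical models of autoregressive processes. In D. P. Palomar and Y. C. Eldar (eds), *Convex Optimization in Signal Processing and Communications*, Cambridge University Press.

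Taniguchi, M. (1980). On selection of the order of the spectral density model for a stationary process. *Annals of the Institute of Statistical Mathematics* **32**, 401–419.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? *Biometrika* **92**, 937–950.

Yao, S. and Zhou, Y. (2026). A spectral boundary for independence learnability. arXiv:2610.38999.

Zygmund, A. (1959). *Trigonometric Series*, 2nd edn. Cambridge University Press.
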